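\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ap}[1]{\langle #1\rangle}
\newcommand{\R}{\mathrel{R}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Computing the exact ordinal bound given by a Presburger transition invariant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an algorithm which, for any Presburger-definable relation without infinite homogeneous sequences, computes the ordinal height of its tree of finite homogeneous sequences. This ordinal is the best bound which the relation certifies as a transition invariant. It follows that the maximal order type, the height and the width of a Presburger-definable well-quasi-order are computable. The result does not extend to automatic relations.
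\end{abstract}

\section{Introduction}

Podelski and Rybalchenko \cite{PR} proved that a program terminates as soon as it has a transition invariant which is a finite union of well-founded relations. A transition invariant is a relation $R$ such that $y\R x$ whenever $x$ is accessible and $y$ can be reached from $x$ in one or more steps. Provers built on this Termination Theorem, such as Terminator \cite{CPR}, typically look for invariants written in linear arithmetic. Berardi, Oliva and Steila \cite{BOS} asked what such a proof tells us about the program. They showed that $k$ disjuncts of height at most $\omega$ force the program to have height at most $\omega^k$, and they related these invariants to primitive recursion.

Their estimate concerns the following tree, due to Berardi and Steila \cite{BS}.
\begin{center}
\emph{Given a relation $R$ on a set $S$, let $H(R)$ consist of the finite homogeneous sequences:}
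\[
\ap{x_1,\dots,x_m}\in H(R)\iff x_k\R x_i\ \text{ for all } i<k .
\]
\end{center}
Repetitions are allowed. If there is no infinite homogeneous sequence, $R$ is called \emph{$H$-well-founded}. In this case we write $h(R)$ for the ordinal rank of the root of $H(R)$. By Ramsey's Theorem any finite union of well-founded relations is $H$-well-founded. If $R$ is transitive and well-founded, $h(R)$ is its usual height.

The ordinal $h(R)$ is exactly the bound which the invariant certifies. Indeed, suppose that $R$ is a transition invariant of a program, whose states may contain further data not mentioned by $R$. Runs give homogeneous sequences, so the program has height at most $h(R)$. The program which stores a nonempty homogeneous sequence and extends it at each step attains this bound.

The estimate $\omega^k$ only counts disjuncts. What is the true value of $h(R)$, and can we find it from the invariant? The goal of this paper is to prove that \emph{if $R$ is an $H$-well-founded relation on a subset of $\ZZ^n$, given by formulas of Presburger arithmetic, then the Cantor normal form of $h(R)$ can be computed}. We assume neither transitivity nor a decomposition into disjuncts. We also prove that $h(R)<\omega^{n+1}$. Moreover, in a Presburger family of such relations, the condition $h(R)\geq\alpha$ on the parameters is effectively Presburger-definable for each $\alpha<\omega^\omega$. We do not analyse the running time of the algorithm.

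We derive two corollaries. For a transitive well-founded Presburger relation, we can compute the least number of relations of height at most $\omega$ which cover it. For a Presburger well-quasi-order, we can compute the three classical ordinal invariants: maximal order type, height and width. In the other direction, we exhibit one automatic well-founded partial order, of height $\omega^2$, whose rank function is not computable.

Bounds in terms of the disjuncts are also given in \cite{BG,FFSS,SY}. The closest algorithmic results known to us are the following two. Bergstr\"a\ss er, Ganardi, Lin and Zetzsche \cite{BGLZ}, improving on earlier procedures, eliminate the Ramsey quantifier in Presburger arithmetic; this decides whether $h(R)$ exists. Khoussainov, Rubin and Stephan \cite{KRS} compute the Cantor normal form of an automatic well-order; this settles the case in which $R$ is a linear order. Heights of automatic well-founded partial orders are known to be below $\omega^\omega$ \cite{KM}, and a bound by the dimension is known for Presburger linear orders, see \cite{PZ}. Invariants of well-quasi-orders have mostly been calculated one construction at a time \cite{dJP,DSS}, and the width is delicate even for products of ordinals \cite{Via}.

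The proof has three steps. We first add points at infinity to $S$, and we show that the height reaches $\omega^{j+1}$ exactly when the points near which it reaches $\omega^j$ form arbitrarily long finite homogeneous sequences. This is the central step, and it determines the leading term of $h(R)$. We then build a new relation whose height is $h(R)$ without its leading term. Finally we show that the existence of arbitrarily long finite homogeneous sequences can be expressed in Presburger arithmetic, which makes the first two steps effective. The way we extend $R$ to points at infinity imitates the product of ultrafilters in the well-known proof of Ramsey's Theorem. The idea of reducing an Erd\H{o}s--Szekeres-type question to a few rapidly growing sequences, used in the last step, appears in the work of Bukh and Matou\v{s}ek \cite{BM} on sequences of real numbers.

\section{The ordinal height of homogeneous sequences}

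Recall that the natural sum $\alpha\oplus\beta$ is obtained by adding the coefficients of the Cantor normal forms. It is commutative, associative and strictly increasing in each argument, and the ordinals below $\omega^j$ are closed under it.

Let $R$ be an $H$-well-founded relation on $S$. For $A\subseteq S$ and $x\in S$ we put $A_x=\{y\in A: y\R x\}$. For a finite sequence $s$, we let $A_s$ be the set of all $y\in A$ such that $y\R x$ for every $x$ in $s$. We denote by $h(A)$ the rank of the root in the tree of homogeneous sequences from $A$. Thus $h(R)=h(S)$ and
\[
h(A)=\sup\{h(A_x)+1: x\in A\}.
\]
Clearly $A\subseteq B$ implies $h(A)\le h(B)$. For partial orders, the first part of the next lemma is \cite[Lemma 3.3]{KM}.

\begin{lemma}\label{basic}
Let $A,B\subseteq S$.
\begin{enumerate}
\item $h(A\cup B)\le h(A)\oplus h(B)$.
\item Assume that $B\subseteq A$ and that $h(A_s)\ge\beta$ for every homogeneous sequence $s$ from $B$, including the empty one. Then $h(A)\ge\beta+h(B)$.
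\end{enumerate}
\end{lemma}

\begin{proof}
(1) By induction on $h(A)\oplus h(B)$. If $x\in A\cup B$, then $h(A_x)<h(A)$ or $h(B_x)<h(B)$. Hence
\[
h((A\cup B)_x)\le h(A_x)\oplus h(B_x)<h(A)\oplus h(B).
\]

(2) By induction on $h(B)$. The case $B=\emptyset$ is immediate. For $x\in B$ the sets $B_x\subseteq A_x$ satisfy the assumption, so
\[
h(A)\ge h(A_x)+1\ge\beta+h(B_x)+1 .
\]
Now take the supremum over $x\in B$.
\end{proof}

\subsection{Adding points at infinity}

From now on \emph{definable} means first-order definable in $(\ZZ,+,<,0,1)$. A \emph{Presburger relation} is a definable relation $R$ on a definable set $S\subseteq\ZZ^n$. We use Presburger's theorem: the theory of this structure is decidable, and each formula is effectively equivalent to a Boolean combination of affine inequalities and congruences.

Fix a Presburger relation $R$ on $S$. We may write $y\R x$ as a Boolean combination of conditions on the residues of $x$ and $y$ modulo some $M\geq 1$, and of atoms
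\[
a(x)\le b(y),
\]
where $a,b$ are affine forms with integer coefficients. Let $f_1,\dots,f_r$ list all these forms together with the $n$ coordinate functions.

\begin{definition}
Let $X=(\ZZ\cup\{-\infty,+\infty\})^r\times(\ZZ/M\ZZ)^n$. We identify $x\in\ZZ^n$ with the point $(f_1(x),\dots,f_r(x),\,x\bmod M)$, and we write $f_i(p)$ for the $i$-th coordinate of any $p\in X$.
\begin{itemize}
\item For $p\in X$ and $t\in\NN$, the set $U_t(p)$ consists of the points $q$ with the same residue as $p$ such that, for all $i$: $f_i(q)=f_i(p)$ if $f_i(p)$ is finite; $f_i(q)>t$ if $f_i(p)=+\infty$; $f_i(q)<-t$ if $f_i(p)=-\infty$.
\item For $p,q\in X$ we define $q\R p$ by the Boolean combination above. The atom $a(p)\le b(q)$ is true if $b(q)=+\infty$, is false if $b(q)=-\infty$, and has its usual meaning if $b(q)$ is finite.
\end{itemize}
\end{definition}

Thus an infinite value in the later point prevails over any value in the earlier point. On $S$ the relation is unchanged. The space $X$, with the product of the order topologies and the discrete topology on residues, is compact and metrizable. The sets $U_t(p)$ are clopen and form a neighbourhood basis at $p$. We write $\overline S$ for the closure of $S$ in $X$.

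\begin{lemma}\label{clopen}
\begin{enumerate}
\item For each $x\in S$ the set $\{q\in X: q\R x\}$ is clopen.
\item For each $q\in X$ the set $\{p\in X: q\R p\}$ is clopen.
\item $R$ is $H$-well-founded on $S$ if and only if no $p\in\overline S$ satisfies $p\R p$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (1) and (2) each atom is constant, or depends only on the residue, or compares one coordinate with a fixed integer. So it defines a clopen set.

(3) Assume $p\in\overline S$ and $p\R p$. Suppose we have a homogeneous sequence $x_1,\dots,x_m$ in $S$ with $p\R x_i$ for all $i$. By (1) and (2), the set of all $z$ such that $p\R z$ and $z\R x_i$ for all $i$ is a neighbourhood of $p$. Choose $x_{m+1}\in S$ in it. Starting from $m=0$ we obtain an infinite homogeneous sequence.

Conversely, an infinite homogeneous sequence in $S$ has a subsequence $(x_i)$ converging to some $p\in\overline S$. By (1) we have $p\R x_i$ for each $i$, and then $p\R p$ by (2).
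\end{proof}

For the rest of this section $R$ is $H$-well-founded on $S$. For $U\subseteq X$ we abbreviate $h(S\cap U)$ by $h(U)$. So heights always refer to sequences of ordinary points.

\begin{definition}
For $j\in\NN$, let $B_j$ be the set of all $p\in X$ such that $h(U)\ge\omega^j$ for every neighbourhood $U$ of $p$.
\end{definition}

Observe that $\overline S=B_0\supseteq B_1\supseteq\cdots$.

\begin{lemma}\label{local}
If $U$ is clopen, then $h(U)\ge\omega^j$ if and only if $U\cap B_j\ne\emptyset$.
\end{lemma}

\begin{proof}
If $U$ meets $B_j$, then $h(U)\ge\omega^j$ because $U$ is open. Otherwise, by compactness, $U$ is covered by finitely many open sets of height below $\omega^j$. Then $h(U)<\omega^j$ by Lemma \ref{basic}(1).
\end{proof}

\subsection{From $\omega^j$ to $\omega^{j+1}$}

We now describe $B_{j+1}$ in terms of finite sequences from $B_j$.

\begin{lemma}\label{lower}
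If $U$ is clopen and $U\cap B_j$ contains a homogeneous sequence $p_1,\dots,p_N$, then $h(U)\ge\omega^j\cdot N$.
\end{lemma}

\begin{proof}
By induction on $N$, the case $N=0$ being trivial. The set
\[
V=\{z\in U: p_i\R z\text{ for all } i\in[2,N]\}
\]
is a neighbourhood of $p_1$, so $h(V)\ge\omega^j$. Let $s$ be a homogeneous sequence from $S\cap V$. The set of all $q\in U$ such that $q\R x$ for every $x$ in $s$ is clopen and contains $p_2,\dots,p_N$. By the induction hypothesis $h((S\cap U)_s)\ge\omega^j\cdot(N-1)$. Lemma \ref{basic}(2) gives $h(U)\ge\omega^j\cdot(N-1)+\omega^j$.
\end{proof}

\begin{proposition}\label{step}
Let $U$ be clopen. Then $h(U)\ge\omega^{j+1}$ if and only if $U\cap B_j$ contains homogeneous sequences of every finite length.
\end{proposition}

\begin{proof}
One direction follows from Lemma \ref{lower}. For the other, assume $h(U)\ge\omega^{j+1}$. For $J\subseteq[1,r]$ and $t\in\NN$ consider the clopen set
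\[
C(J,t)=\{p\in U: |f_i(p)|\le t\text{ for all } i\in J\}.
\]
Call $J$ \emph{large} if $\sup_t h(C(J,t))\ge\omega^{j+1}$. The empty set is large, so we may fix a maximal large set $J$. By maximality and Lemma \ref{basic}(1), there is $K\in\NN$ such that
\begin{equation}\label{K}
h\Big(\bigcup_{i\notin J}C(J\cup\{i\},t')\Big)\le\omega^j\cdot K\qquad\text{for all } t'\in\NN .
\end{equation}

Now fix $t$ and put $C=C(J,t)$. Let $F$ be the set of all $p\in C$ such that $f_i(p)$ is infinite for every $i\notin J$. This set is finite. The unions in \eqref{K} are open, they increase with $t'$, and they cover $C\setminus F$. Hence, by compactness,
\begin{equation}\label{away}
h(C\setminus W)\le\omega^j\cdot K\qquad\text{for every open } W\supseteq F .
\end{equation}
By Lemma \ref{clopen}(2) and the definition of $B_j$, each $p\in F$ has an open neighbourhood $W_p$ such that:
\begin{itemize}
\item[(i)] for all $z\in W_p$ and $q\in F$, we have $q\R z$ if and only if $q\R p$;
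\item[(ii)] if $p\notin B_j$, then $h(W_p)<\omega^j$.
\end{itemize}

\emph{Claim.} If $D\subseteq C$ is clopen and every homogeneous sequence from $D\cap F\cap B_j$ has length at most $\ell$, then $h(D)<\omega^j\cdot(K+1)(\ell+1)$.

We argue by induction on $\ell$. Write $D=D_0\cup D_1\cup D_2$, where
\[
D_0=D\setminus\bigcup_{p\in D\cap F}W_p,\qquad
D_1=D\cap\bigcup_{p\in (D\cap F)\setminus B_j}W_p,\qquad
D_2=D\cap\bigcup_{p\in D\cap F\cap B_j}W_p .
\]
Applying \eqref{away} to $W=(X\setminus D)\cup\bigcup_{p\in D\cap F}W_p$ gives $h(D_0)\le\omega^j\cdot K$. By (ii) and Lemma \ref{basic}(1), $h(D_1)<\omega^j$. So the Claim follows from Lemma \ref{basic}(1) once we show that
\begin{equation}\label{Dtwo}
h(D_2)\le\omega^j\cdot(K+1)\ell .
\end{equation}
If $\ell=0$, then $D_2$ is empty. Otherwise let $x\in S\cap D_2$, say $x\in W_p$ with $p\in D\cap F\cap B_j$. The set $D^x=\{q\in D: q\R x\}$ is clopen. By (i), every $q\in D^x\cap F$ satisfies $q\R p$. Hence $p$ may be put in front of any homogeneous sequence from $D^x\cap F\cap B_j$, and such a sequence has length at most $\ell-1$. By the induction hypothesis
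\[
h((S\cap D_2)_x)\le h(D^x)<\omega^j\cdot(K+1)\ell .
\]
This proves \eqref{Dtwo} and the Claim.

Suppose that all homogeneous sequences from $U\cap B_j$ have length at most $\ell$. The Claim with $D=C$ gives $h(C(J,t))<\omega^j\cdot(K+1)(\ell+1)$. Since $K$ and $\ell$ do not depend on $t$, the set $J$ is not large, a contradiction.
\end{proof}

As a first application we bound the height by the number of variables.

\begin{corollary}\label{dim}
$B_{n+1}=\emptyset$, and therefore $h(R)<\omega^{n+1}$.
\end{corollary}

\begin{proof}
For $p\in\overline S$ let $J(p)$ be the set of all $i$ such that $f_i(p)$ is finite. Let $d(p)\le n$ be the dimension of the common kernel in $\QQ^n$ of the linear parts of the forms $f_i$ with $i\in J(p)$. We show by induction on $j$ that $p\in B_j$ implies $d(p)\ge j$. This is trivial for $j=0$.

Let $p\in B_{j+1}$. By Proposition \ref{step}, $U_0(p)\cap B_j$ contains a homogeneous sequence of length two. By Lemma \ref{clopen}(3), it contains a point $q\ne p$. Then $J(q)\supsetneq J(p)$; choose $i\in J(q)\setminus J(p)$. If $d(q)=d(p)$, the linear part of $f_i$ is a rational combination of the linear parts of the forms indexed by $J(p)$. So $f_i$ is constant on $S\cap U_0(p)$. But $p$ lies in the closure of this set and $f_i(p)$ is infinite, a contradiction. Hence $d(p)>d(q)\ge j$.

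Thus $B_{n+1}$ is empty, and we apply Lemma \ref{local} with $U=X$.
\end{proof}

\subsection{Removing the leading term}

The largest $j$ with $B_j\ne\emptyset$ is the leading exponent of $h(R)$. Its coefficient cannot be read from the lengths of the homogeneous sequences in $B_j$. For instance, take the triples of natural numbers $(a,0,i)$, and the triples $(a,1,i)$ with $i\le a$. Compare two of them lexicographically if they have the same $a$, and leave them unrelated otherwise. The height is $\omega\cdot2$, yet $B_1$ contains no homogeneous pair. We therefore pass to a new relation, in which each point carries a witness that height $\omega^j$ is still available after it.

\begin{definition}
For $j\in\NN$ let $S^{(j)}=\{(x,p)\in S\times B_j: p\R x\}$, and define a relation $R^{(j)}$ on $S^{(j)}$ by
\[
(y,q)\mathrel{R^{(j)}}(x,p)\iff y\R x\ \text{ and }\ q\R x .
\]
For $U\subseteq X$ we put $U^{(j)}=S^{(j)}\cap(U\times U)$.
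\end{definition}

The first components of an $R^{(j)}$-homogeneous sequence form an $R$-homogeneous sequence. So $R^{(j)}$ is $H$-well-founded. We write $h^{(j)}$ for heights with respect to $R^{(j)}$.

\begin{proposition}\label{remove}
If $U$ is clopen and $h(U)\ge\omega^j$, then
\[
h(U)=\omega^j+h^{(j)}(U^{(j)}).
\]
\end{proposition}

\begin{proof}
By induction on $h(U)$. For $x\in S\cap U$ let $U_x=\{q\in U: q\R x\}$. This set is clopen and $h(U_x)<h(U)$. Call $x$ \emph{high} if $h(U_x)\ge\omega^j$. By Lemma \ref{local}, $x$ is high if and only if $(x,p)\in U^{(j)}$ for some $p$. For any such $p$,
\[
\{(y,q)\in U^{(j)}: (y,q)\mathrel{R^{(j)}}(x,p)\}=(U_x)^{(j)} .
\]
If no $x$ is high, then $U^{(j)}=\emptyset$ and $h(U)\le\omega^j$, so the equality holds. Otherwise only the high points matter in the supremum defining $h(U)$, and
\[
h(U)=\sup_{x\text{ high}}\big(\omega^j+h^{(j)}((U_x)^{(j)})+1\big)=\omega^j+h^{(j)}(U^{(j)}).\qedhere
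\]
\end{proof}

\section{An algorithm for the height}

By Proposition \ref{step}, it remains to understand when a definable relation has arbitrarily long finite homogeneous sequences. In the next two subsections we do not assume $H$-well-foundedness.

\subsection{Finding long solutions of a system of inequalities}

Consider a finite system $\Sigma$ of inequalities
\[
u_l(x)+v_l(y)\ge e_l\qquad(l\in L),
\]
where $u_l,v_l$ are linear forms on $\ZZ^n$ with integer coefficients and $e_l\in\ZZ$. A \emph{solution of length $N$} is a sequence $x_1,\dots,x_N$ in $\ZZ^n$ such that $(x_i,x_k)$ satisfies $\Sigma$ for all $i<k$. We say that $\Sigma$ is \emph{long} if it has solutions of every finite length. A \emph{loop} is a point $x\in\ZZ^n$ such that $(x,x)$ satisfies $\Sigma$. A system with a loop is long.

\begin{definition}
For $d\in\ZZ^n$ and $l\in L$ put
\[
w_l^0=u_l(d)+v_l(d),\qquad w_l^+=(v_l(d),u_l(d)),\qquad w_l^-=(u_l(d),v_l(d)).
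\]
Pairs are compared with zero lexicographically. For $\varepsilon\in\{0,+,-\}$, we call $d$ a \emph{direction of kind $\varepsilon$} if $w_l^\varepsilon\ge0$ for all $l$ and $w_l^\varepsilon>0$ for some $l$. Its \emph{support} is $\{l: w_l^\varepsilon>0\}$.
\end{definition}

We can decide whether a direction exists, and find one if it does. Observe that the definition does not involve the constants $e_l$.

\begin{lemma}\label{delete}
Let $d$ be a direction with support $L_0$. Then $\Sigma$ is long if and only if its subsystem indexed by $L\setminus L_0$ is long.
\end{lemma}

\begin{proof}
One implication is trivial. For the other, let $x_1,\dots,x_N$ be a solution of the subsystem. Choose an integer $\lambda$ greater than all $|u_l(d)|$ and $|v_l(d)|$. Put $z_i=d$, $z_i=\lambda^id$ or $z_i=\lambda^{N-i}d$, according as the kind is $0$, $+$ or $-$. In each case, for $i<k$, the number $u_l(z_i)+v_l(z_k)$ is positive if $l\in L_0$ and zero otherwise. So for a sufficiently large integer $m$ the points $x_i+mz_i$ form a solution of $\Sigma$.
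\end{proof}

\begin{lemma}\label{direction}
If $\Sigma$ is long and has no loop, then it has a direction.
\end{lemma}

\begin{proof}
By compactness and Ramsey's Theorem, there are an elementary extension $\ZZ^*$ of $(\ZZ,+,<,0,1)$ and an indiscernible sequence $(x_i)_{i\in\QQ}$ in $(\ZZ^*)^n$ such that $(x_i,x_k)$ satisfies $\Sigma$ for all $i<k$. Indiscernible means that any two increasing tuples of the same length satisfy the same formulas. Since there is no loop, $L\neq\emptyset$. For $i<k$ put
\[
\delta(i,k)=\max_{l\in L}\ \max\{|u_l(x_k-x_i)|,\ |v_l(x_k-x_i)|\}.
\]
If $\delta(0,1)=0$, then $x_0$ is a loop in $\ZZ^*$, and so there is a loop in $\ZZ$. Hence $\delta(0,1)\ge1$. By indiscernibility there is a single form $f$ among the $\pm u_l,\pm v_l$ such that $\delta(i,k)=f(x_k)-f(x_i)$ for all $i<k$. So $\delta$ is additive on adjacent intervals.

Reversing the sequence exchanges $u_l$ with $v_l$, and kind $+$ with kind $-$. We may therefore assume $\delta(0,1)\le\delta(1,2)$. Then for $1\le a<b$ indiscernibility gives $\delta(a,b)\ge\delta(0,a)\ge\delta(0,1)$. Cutting $[1,2]$ into $m$ intervals, we obtain $\delta(1,2)\ge m\,\delta(0,1)$ for every $m\in\NN$. Let
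\[
O=\{z\in\ZZ^*: |z|\le m\,\delta(0,1)\text{ for some } m\in\NN\}.
\]
This is a convex subgroup which contains all the $e_l$ and does not contain $\delta(0,2)$.

We now calculate in the nontrivial ordered abelian group $G=\ZZ^*/O$. There, for each $l$,
\[
u_l(x_0)+v_l(x_0)=u_l(x_0)+v_l(x_1)\ge0 .
\]
There are two cases.
\begin{itemize}
\item One of these inequalities is strict. Then $x_0$ satisfies in $G$ the conditions for a direction of kind $0$.
\item For all $l$ we have $u_l(x_0)+v_l(x_0)=0$ in $G$. Put $d=x_2-x_0$. Then
\[
v_l(d)=u_l(x_0)+v_l(x_2)\ge0 .
\]
Suppose $v_l(d)=0$ in $G$, that is, $|v_l(x_2-x_0)|\le m\,\delta(0,1)$ in $\ZZ^*$ for some $m\in\NN$. By indiscernibility the same holds with $x_3$ in place of $x_2$. So in $G$ we have $v_l(x_3)=v_l(x_0)=-u_l(x_0)$, and
\[
u_l(d)=u_l(x_2)+v_l(x_3)\ge0 .
\]
Since $\delta(0,2)\notin O$, the values $u_l(d),v_l(d)$ do not all vanish in $G$. Thus $d$ satisfies in $G$ the conditions for a direction of kind $+$.
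\end{itemize}
In both cases the signs we found form a finite system of homogeneous linear equations and strict inequalities with integer coefficients. It is solvable in $G$, hence in the divisible hull of $G$. The theory of nontrivial divisible ordered abelian groups is complete, so the system is solvable in $\QQ$. Clearing denominators gives a direction.
\end{proof}

\subsection{From systems to formulas}

\begin{proposition}\label{long}
From a Presburger formula $\psi(x,y,c)$, where $x,y$ are tuples of the same length, we can compute a Presburger formula defining the set of all $c$ with the following property: for every $N$ there are $x_1,\dots,x_N$ such that $\psi(x_i,x_k,c)$ holds for all $i<k$.
\end{proposition}

\begin{proof}
Write $\psi$ as a finite disjunction, each disjunct being a condition on residues modulo some $M$ together with a system
\[
u_l(x)+v_l(y)\ge e_l(c)\qquad(l\in L),
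\]
where the $e_l$ are affine. By the finite Ramsey Theorem, $c$ has the property if and only if it has it for a single disjunct, with all the $x_i$ in a single residue class $\rho$ modulo $M$. There are finitely many such choices, and we treat each separately. Substituting $\rho+Mx$ for $x$ and $\rho+My$ for $y$, we are left with a condition on $c$ alone and a system of the form above.

As long as the system has a direction, delete the inequalities in its support. This process is effective, does not depend on $c$, and ends with a subsystem $L^*\subseteq L$ which has no direction. By Lemmas \ref{delete} and \ref{direction}, the original system is long if and only if
\[
\exists x\ \bigwedge_{l\in L^*}u_l(x)+v_l(x)\ge e_l(c).\qedhere
\]
\end{proof}

We code an integer $z$ by $(0,z)$, the values $\pm\infty$ by $(\pm1,0)$, and residues by their representatives in $[0,M-1]$. Then $X$, the inclusion of $S$ in $X$, the extended relation $R$ and the relation $q\in U_t(p)$ are all effectively definable.

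\begin{lemma}\label{definable}
If $R$ is an $H$-well-founded Presburger relation, then $B_j$, $S^{(j)}$ and $R^{(j)}$ are definable, effectively in $j$ and in the formulas for $S$ and $R$.
\end{lemma}

\begin{proof}
A point $p$ is in $B_0$ if and only if $U_t(p)$ meets $S$ for all $t$. By Proposition \ref{step}, $p\in B_{j+1}$ if and only if, for all $t$, the set $U_t(p)\cap B_j$ contains homogeneous sequences of every finite length. Given a formula for $B_j$, this condition is definable by Proposition \ref{long}, applied with parameters $(p,t)$ to
\[
q,q'\in U_t(p)\cap B_j\ \wedge\ q'\R q .
\]
Formulas for $S^{(j)}$ and $R^{(j)}$ are obtained from the one for $B_j$.
\end{proof}

\subsection{Main Theorem}

\begin{theorem}\label{main}
\begin{enumerate}
\item There is an algorithm which, given Presburger formulas for a set $S\subseteq\ZZ^n$ and a relation $R$ on $S$, decides whether $R$ is $H$-well-founded and, if it is, outputs the Cantor normal form of $h(R)$.
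\item For $n\ge1$, the ordinals which occur are exactly those below $\omega^{n+1}$.
\item Given an ordinal $\alpha<\omega^\omega$ and Presburger formulas defining a family $(S_c,R_c)_{c\in\ZZ^m}$ of $H$-well-founded relations, we can compute a Presburger formula defining $\{c: h(R_c)\ge\alpha\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Lemma \ref{clopen}(3) expresses $H$-well-foundedness by a Presburger sentence. Assume that it holds. If $S$ is empty, output $0$. Otherwise use Lemma \ref{definable} to find the largest $j\le n$ with $B_j\ne\emptyset$. By Lemma \ref{local} and Corollary \ref{dim},
\[
\omega^j\le h(R)<\omega^{j+1}.
\]
Output the term $\omega^j$ and continue with $R^{(j)}$, which is again an $H$-well-founded Presburger relation, in a larger number of variables.

To see that this is correct and stops, write $h(R)=\omega^{j_1}+\dots+\omega^{j_s}$ with $j_1\ge\dots\ge j_s$. Then $j=j_1$. By Proposition \ref{remove} with $U=X$, and left cancellation,
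\[
h(R^{(j)})=\omega^{j_2}+\dots+\omega^{j_s}.
\]
So the algorithm outputs these $s$ terms in order.

(2) The upper bound is Corollary \ref{dim}. For $m\ge1$, order $\NN^n$ first by the residue of $x_1$ modulo $m$ and then lexicographically. This is a definable well-order of type $\omega^n\cdot m$, and all its initial segments are definable.

(3) We use induction on the number $s$ of terms in $\alpha=\omega^{j_1}+\dots+\omega^{j_s}$, for all families at once. The case $\alpha=0$ is trivial. Let $\alpha=\omega^j+\beta$, where $\beta$ has one term less. Put $S=\{(c,x): x\in S_c\}$, and let $(c',y)\R(c,x)$ mean that $c'=c$ and $y\mathrel{R_c}x$. This is an $H$-well-founded Presburger relation. In its space $X$, let $V_c$ be the clopen set of points whose parameter coordinates are equal to $c$. Then $h(V_c)=h(R_c)$. By Lemma \ref{local} and Proposition \ref{remove},
\[
h(R_c)\ge\omega^j+\beta\iff V_c\cap B_j\ne\emptyset\ \text{ and }\ h^{(j)}(V_c^{(j)})\ge\beta .
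\]
The first condition is definable by Lemma \ref{definable}. The second is definable by the induction hypothesis, applied to the restrictions of $R^{(j)}$ to the sets $V_c^{(j)}$.
\end{proof}

We return to the question of \cite{BOS}. A relation $R$ has height at most $\omega$ if there is a map $g$ into $\NN$ such that $y\R x$ implies $g(y)<g(x)$. We use the following result \cite[Section 3.3]{BOS}, see also \cite{BG}: if $R_1,\dots,R_k$ have height at most $\omega$, then $h(R_1\cup\dots\cup R_k)\le\omega^k$.

\begin{corollary}
Given a transitive well-founded Presburger relation $R$, we can compute its height, the rank of any element, and the least $k$ such that $R$ is contained in a union of $k$ relations of height at most $\omega$. We can also compute programs for maps $g_1,\dots,g_k:S\to\NN$ such that $y\R x$ implies $g_i(y)<g_i(x)$ for some $i$.
\end{corollary}

\begin{proof}
By transitivity the rank of $x$ is $h(S_x)$ and the height is $h(R)$. Both are computed by Theorem \ref{main}. Let $k$ be least with $h(R)\le\omega^k$. By the result just quoted, fewer than $k$ relations do not suffice. Each rank is below $\omega^k$, so we may write
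\[
h(S_x)=\omega^{k-1}\cdot g_1(x)+\dots+\omega^0\cdot g_k(x).
\]
When the rank decreases, one of its coefficients decreases. Hence the $k$ relations $g_i(y)<g_i(x)$ cover $R$.
\end{proof}

The covering relations are decidable; we do not claim that they are definable.

A quasi-order $(S,\le)$ is a well-quasi-order if it has no infinite \emph{bad} sequence, that is, no infinite sequence with $x_i\not\le x_k$ for all $i<k$. Its maximal order type, height and width are the ranks of the trees of its finite bad sequences, strictly decreasing sequences and sequences of pairwise incomparable elements, respectively \cite{dJP,DSS}.

\begin{corollary}
The maximal order type, the height and the width of a well-quasi-order given by Presburger formulas can be computed in Cantor normal form.
\end{corollary}

\begin{proof}
The three trees are $H(R)$, where $y\R x$ is respectively
\[
x\not\le y,\qquad y\le x\wedge x\not\le y,\qquad y\not\le x\wedge x\not\le y .
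\]
These are $H$-well-founded Presburger relations, so Theorem \ref{main} applies.
\end{proof}

\section{Beyond Presburger arithmetic}

A relation on a regular set of words is \emph{automatic} if it is recognized by a finite automaton which reads the two words synchronously. Presburger relations are automatic in binary notation, and the order type of an automatic well-order is computable \cite{KRS}. In this section we prove that Theorem \ref{main} nevertheless fails for automatic partial orders.

A recent preprint \cite{Col} proves undecidability of colourability for automatic graphs. A partial order has finite height exactly when its comparability graph is finitely colourable, so Lemma \ref{books} below is a statement of the same kind, and we claim no priority for it. Our aim is to obtain a single order whose rank function is not computable.

Let $\Theta$ be a finite set of tiles, with a horizontal and a vertical matching relation, and let $b\in\Theta$. Let $E$ be the set of nonempty words $s$ such that $sbbb\cdots$ is the first row of a tiling of the quadrant. The usual encoding of a universal Turing machine, with one configuration in each row and no tile for the halting state, gives $\Theta$ and $b$ for which $E$ is undecidable (cf.\ \cite{Rob}). We fix them. By K\"onig's Lemma, $s\in E$ if and only if, for every $N$, the first $N$ letters of $sbbb\cdots$ are the first row of a tiled $N\times N$ square.

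\begin{definition}
A \emph{row} is a horizontally matching word over $\Theta$ with exactly one starred position. A \emph{table} is a nonempty finite sequence of rows, and a \emph{book} is a nonempty finite sequence of tables. An \emph{$s$-book} is a book in which the first row of every table belongs to $sb^*$.

A \emph{marking} $x$ of a book divides it into intervals of consecutive tables, called \emph{$x$-blocks}, and selects a position $x(w)\ge1$ in each occurrence $w$ of a row. We require that:
\begin{itemize}
\item in each table, the selected tiles of consecutive rows match vertically, and some selected position is starred;
\item in some $x$-block all the selected positions are equal to $1$.
\end{itemize}
For markings $x,y$ of the same book, $y\prec x$ means that:
\begin{itemize}
\item each $y$-block is contained in an $x$-block, and $y(w)\ge x(w)$ for all $w$;
\item the \emph{gap} $\min\{2,\,y(w)-x(w)\}$ is constant on each $y$-block;
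\item each $x$-block contains a $y$-block of gap $0$ and a $y$-block of gap $1$.
\end{itemize}
\end{definition}

\begin{lemma}\label{books}
The markings of a book $u$ form a finite strict partial order $P_u$. The heights of the orders $P_u$, as $u$ ranges over the $s$-books, are unbounded if and only if $s\in E$.
\end{lemma}

\begin{proof}
The existence of a block of gap $1$ gives irreflexivity. Let $z\prec y\prec x$. The first condition for $z\prec x$ is clear. The gap from $x$ to $z$ is the sum of the other two gaps, truncated at $2$, so it is constant on $z$-blocks. Each $x$-block contains a $y$-block of gap $0$, which in turn contains $z$-blocks of gaps $0$ and $1$. Hence $z\prec x$.

Let $x_1\succ\dots\succ x_N$ be markings of an $s$-book. Start with an $x_1$-block on which $x_1=1$, and pass $N-1$ times to a sub-block of gap $1$. We reach a table in all of whose rows $x_i=i$ for every $i\le N$. Its first $N$ columns match vertically. Each of them contains a star, so the table has at least $N$ rows. This gives a tiled $N\times N$ square with the required first row. If $N$ is unbounded, then $s\in E$.

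Conversely, let $s\in E$ and $N\ge|s|$. Take such a square and star its diagonal. Form a book from $2^{N-1}$ copies of it, indexed by $\sigma\in\{0,1\}^{N-1}$ in lexicographic order. For $i\in[1,N]$, let the $x_i$-blocks group the copies with the same first $i-1$ bits, and let $x_i$ select column $1+\sigma_1+\dots+\sigma_{i-1}$ in copy $\sigma$. These are markings, and the gap from $x_i$ to $x_{i+1}$ is $\sigma_i$. So $x_1\succ\dots\succ x_N$.
\end{proof}

\begin{theorem}
There is an automatic well-founded strict partial order of height $\omega^2$ whose rank function is not computable. In particular, no algorithm computes the height of a given automatic well-founded partial order.
\end{theorem}

\begin{proof}
Let $s=s_1\cdots s_{|s|}$ be a nonempty word and $u$ any book. A \emph{check} for $(s,u)$ is a triple $(i,c,m)$, where $i\in[1,|s|]$, $m\in\NN$, and $c$ selects one position in the first row of each table. We require that each selected tile is $s_i$, that it is in position $1$ if $i=1$, and that it is followed only by tiles $b$ if $i=|s|$. Put $(i',c',m')\prec(i,c,m)$ if one of the following holds:
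\begin{itemize}
\item $(i',c')=(i,c)$ and $m'<m$;
\item $i'=i+1$ and $c'=c+1$ in every table;
\item $i'\ge i+2$.
\end{itemize}
This is a well-founded strict partial order. Its height is $\omega\cdot\ell(s,u)$, where $\ell(s,u)\le|s|$ is the greatest number of distinct pairs $(i,c)$ in a chain. A chain passing through all values of $i$ must select position $i$ at stage $i$. Hence $\ell(s,u)=|s|$ if and only if $u$ is an $s$-book.

The elements of our order $Q$ are the nonempty words $s$ and the triples $(s,u,z)$, where $z$ is a marking of $u$ or a check for $(s,u)$. For fixed $(s,u)$, markings and checks are ordered as above, and every check is below every marking. The word $s$ is above all triples $(s,u,z)$. No other elements are comparable. The rank of $s$ is then
\[
\sup_u\big(\omega\cdot\ell(s,u)+\operatorname{height}(P_u)\big).
\]
Books which are not $s$-books contribute less than $\omega\cdot|s|$. By Lemma \ref{books}, the rank of $s$ is $\omega\cdot(|s|+1)$ if $s\in E$, and is smaller otherwise. So the rank function is not computable. All ranks are below $\omega^2$ and $E$ is infinite, so $Q$ has height $\omega^2$.

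To see that $Q$ is automatic, write $s$ followed by $u$, with separators between rows and between tables. Record the selected positions, the ends of blocks and the position $i$ in $s$ on further tracks, and append $m$ in unary. Two elements with the same $(s,u)$ are then aligned. To test the conditions above it is enough to compare letters, to remember a bounded number of tiles and flags, and to measure distances up to $2$. A finite automaton can do this.

Finally, the set of elements below $s$ is regular, effectively in $s$, and its height is the rank of $s$. This gives the last statement.
\end{proof}

\end{document}
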